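# A second-order inexact augmented Lagrangian method for nonsmooth optimization on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize $f(x)+g(Ax)$ over a compact submanifold, where $f$ has a Lipschitz gradient and $g$ is convex and Lipschitz. Deng and Peng proved that the cluster points of their manifold augmented Lagrangian method are KKT points. Under the same assumptions, and with first-order information only, we obtain second-order points. Curvature is measured by local averages of the Hessian of a Moreau envelope. A randomized method finds an $\epsilon$-KKT point with curvature at least $-\gamma$ in $\tilde O(\epsilon^{-5/2}\gamma^{-7})$ oracle calls, with the dimension entering only through logarithms. No continuous Hessian, active manifold, constraint qualification or semialgebraic structure is required. Almost surely, every cluster point satisfies a second-order necessary condition. For almost every small linear perturbation of the objective, the whole sequence converges to a local minimizer with quadratic growth.

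## 1 Introduction

Many models in data analysis and physics combine a manifold constraint with a nonsmooth regularizer. They take the form
$$\min_{x\in\mathcal M}\ F(x):=f(x)+g(Ax),\tag{1.1}$$
where $\mathcal M\subset\mathbb R^n$ is a compact embedded submanifold, $f$ is differentiable and $g$ is convex. Two standard instances follow.

**Example 1.1 (Sparse principal component analysis).** Minimize $-\operatorname{tr}(X^TB^TBX)+\alpha\|X\|_1$ subject to $X^TX=I$.

**Example 1.2 (Compressed modes).** Minimize $\operatorname{tr}(X^THX)+\alpha\|X\|_1$ subject to $X^TX=I$.

Deng and Peng [1, Theorem 5.1] showed that the cluster points of a manifold inexact augmented Lagrangian method are KKT points of (1.1). Such points may be saddles. The usual techniques for escaping saddles need a continuous Hessian, which the augmented Lagrangian lacks even in the two examples. Under the assumptions of [1], its Hessian is merely measurable.

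We show that an efficient second-order guarantee is nevertheless available for the whole problem class. Call $x$ an $(\epsilon,\gamma,r)$-second-order point if two conditions hold. The gradient of the augmented Lagrangian has norm at most $\epsilon$, and some average of the Hessians of its Moreau envelope over $B(x,r)$ is $\succeq-\gamma I$. Our results are as follows.

1. With penalty $1/\epsilon$, an $(\epsilon,\gamma,\epsilon)$-second-order point is found in $\tilde O(\epsilon^{-5/2}\gamma^{-7})$ first-order calls. An $(\epsilon,\epsilon^{1/7},\sqrt\epsilon)$-second-order point is found in $\tilde O(\epsilon^{-5/2})$ calls (Theorem 5.1).
2. Every cluster point of the method is a KKT point. Almost surely, the generalized Hessian of the envelope of $F$ at each cluster point contains a positive semidefinite matrix (Theorem 5.2).
3. For almost every small linear perturbation, the iterates converge almost surely to a local minimizer with quadratic growth (Theorem 5.3).
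4. For the $\ell_1$ norm and smoother data, the computed point is an exact strict local minimizer of a nearby problem (Proposition 6.1).

Some relaxation such as averaging is unavoidable: excluding descent in every direction takes exponentially many calls (Proposition 5.2).

Section 2 reviews earlier work and Section 3 collects tools. The method is described in Section 4 and analyzed in Section 5. Section 6 returns to the examples, and Section 7 concludes.

## 2 Related works

**First-order guarantees.** Zhou, Bao, Ding and Zhu [2] developed a semismooth Newton augmented Lagrangian method on manifolds. Deng, Hu, Wu and Wen [3] and Xu, Jiang, Liu and So [4] proved $O(\epsilon^{-3})$ oracle bounds for $\epsilon$-KKT points of (1.1). Si, Deng and Huang [5] obtained $O(\epsilon^{-2})$ when $A=I$ and $(\mathcal M,g)$ satisfies a normal compatibility condition. The exponent $5/2$ is known for related minimax and composite problems [6, 7], and here it comes from the familiar acceleration of proximal subproblems. These global guarantees do not exclude saddles.

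**Second-order guarantees.** For objectives with Lipschitz Hessian, saddles can be escaped at a cost polylogarithmic in the dimension, both in Euclidean space [8] and on manifolds [9]. He, Lu and Pong [10] treated smooth equality constraints by an augmented Lagrangian method. Davis and Drusvyatskiy [11] showed that proximal methods avoid active strict saddles of weakly convex functions, and deduced local minimality for generic semialgebraic problems.

The closest work is that of Davis, Díaz and Drusvyatskiy [12], from which we take the idea of measuring curvature on the Moreau envelope. They assume that the envelope has a Lipschitz Hessian near all almost stationary points. This holds for generic semialgebraic problems, with instance-dependent constants. We remove the assumption. Where it holds, their dependence on $\gamma$ is better than ours. The assumption could also be avoided by isotropic smoothing, as in [13], but that introduces a power of the dimension.

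**Tools.** Generalized Hessians were studied in [14]. Averaging derivatives over a ball goes back to Goldstein [15], and Gebken [16] used second-order information from a ball in gradient sampling. Dimension-free bounds for first-order Goldstein stationarity are due to Zhang et al. [17]. Cutkosky, Mehta and Orabona [18] derived such bounds from online learning.

Our curvature test is a second-order counterpart of the last idea. It learns the covariance of a Gaussian step by matrix multiplicative weights [19], using random vectors as in [20]. The vectors come from Oja's iteration with gradient differences, as in [21]. We also use a Dorronsoro-type differentiation estimate [22] and a primal-dual iteration of the type in [23, 24].

## 3 Preliminaries

### 3.1 Riemannian manifold optimization

Let $P_x$ be the orthogonal projector onto $T_x\mathcal M$, and let $\Pi$ be the nearest-point projection onto $\mathcal M$. The map $\Pi$ is smooth near $\mathcal M$, and $D\Pi(x)=P_x$ on $\mathcal M$. If $\Pi$ is single-valued within distance $1/L$ of $\mathcal M$, then $\Pi(x+w)=x$ for normal vectors $w$ with $\|w\|<1/L$ [25].

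For smooth $h$ and $d\in T_x\mathcal M$, we have $\operatorname{grad}h(x)=P_x\nabla h(x)$ and $\operatorname{Hess}h(x)[d,d]=\nabla^2(h\circ\Pi)(x)[d,d]$. We write $B_t=B(0,t)$. Matrix norms without a subscript are operator norms.

### 3.2 Generalized Hessians and Gaussian steps

If $\nabla e$ is locally Lipschitz, then $\nabla^2e$ exists almost everywhere. The generalized Hessian is
$$\partial^2e(x)=\bigcap_{r>0}\overline{\operatorname{conv}}\{\nabla^2e(\xi):\xi\in B(x,r),\ \nabla^2e(\xi)\text{ exists}\}.$$
For a Lipschitz map $\Phi$, the divergence theorem gives
$$\big\|\operatorname{avg}_{B(y,\beta)}D\Phi\big\|\le\frac n\beta\sup_{B(y,\beta)}\|\Phi\|.\tag{3.1}$$

**Lemma 3.1.** *Let $h\in C^2(\mathbb R^n)$ have bounded Hessian. Let $y\sim N(0,\Gamma)$, and let $\alpha$ be uniform on $[0,1]$ and independent of $y$. Then*
$$\mathbb E[h(y)+h(-y)-2h(0)]=\mathbb E\langle\Gamma,\nabla^2h(\sqrt\alpha\,y)\rangle .$$

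*Proof.* Gaussian integration by parts gives $\frac d{dt}\mathbb Eh(\sqrt t\,y)=\frac12\mathbb E\langle\Gamma,\nabla^2h(\sqrt t\,y)\rangle$. Integrate over $[0,1]$. ∎

**Lemma 3.2 ([19]).** *Let $H_1,\dots,H_N$ be symmetric $n\times n$ matrices of norm at most $1$, and let $0<\kappa\le1$. Put $S_t=\sum_{j<t}H_j$ and $\Sigma_t=\exp(-\kappa S_t)/\operatorname{tr}\exp(-\kappa S_t)$. Then*
$$\lambda_{\min}\Big(\frac1N\sum_tH_t\Big)\ge\frac1N\sum_t\langle\Sigma_t,H_t\rangle-\kappa-\frac{\log n}{\kappa N}.$$

*Proof.* The Golden–Thompson inequality gives
$$\operatorname{tr}\exp(-\kappa S_{t+1})\le(1-\kappa\langle\Sigma_t,H_t\rangle+\kappa^2)\operatorname{tr}\exp(-\kappa S_t).$$
Take logarithms, sum over $t$, and bound the last trace below by the largest eigenvalue. ∎

## 4 The proposed method

### 4.1 Problem reformulation

**Assumption 4.1.** There is $L\ge1$ with the following properties.

A. $\mathcal M$ is a compact smooth embedded submanifold. Within distance $1/L$ of $\mathcal M$, the map $\Pi$ is single-valued and its first two derivatives are bounded by $L$.

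B. The gradient $\nabla f$ is bounded by $L$ and $L$-Lipschitz on $\operatorname{conv}\mathcal M$. The function $g$ is convex and $L$-Lipschitz, and $\|A\|\le L$.

Every compact smooth submanifold satisfies A for some $L$, so this is the setting of [1]. Below, $c$ and $C$ are positive constants depending only on $L$.

An *oracle call* evaluates $f$, $\nabla f$, $g$, a proximal map of $g$, or $\Pi$, or multiplies a vector by $A$, $D\Pi$ or a transpose of these. Arithmetic is exact.

Introduce $y=Ax$. A point $x\in\mathcal M$ is an *$\epsilon$-KKT point* if there are $y$ and $z\in\partial g(y)$ with $\|P_x(\nabla f(x)+A^Tz)\|\le\epsilon$ and $\|Ax-y\|\le\epsilon$. It is a KKT point when $\epsilon=0$.

For $\|\lambda\|\le L$ and $\rho\ge1$, eliminating $y$ from the augmented Lagrangian gives
$$\begin{aligned}\psi(x)=\psi_{\lambda,\rho}(x)&=f(x)+\min_y\Big\{g(y)+\langle\lambda,Ax-y\rangle+\frac\rho2\|Ax-y\|^2\Big\}\\&=f(x)+\max_z\Big\{\langle z,Ax\rangle-g^*(z)-\frac1{2\rho}\|z-\lambda\|^2\Big\}.\end{aligned}\tag{4.1}$$
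The optimizers are
$$y(x)=\operatorname{prox}_{g/\rho}(Ax+\lambda/\rho),\qquad z(x)=\lambda+\rho(Ax-y(x))\in\partial g(y(x)).$$
Since $\operatorname{dom}g^*\subset B_L$, the gradient $\nabla\psi=\nabla f+A^Tz(\cdot)$ is bounded by $2L^2$ and is $C\rho$-Lipschitz. Moreover,
$$0\le F-\psi\le 2L^2/\rho,\qquad\|Ax-y(x)\|\le2L/\rho.\tag{4.2}$$

We also allow $\rho=\infty$, which means $\psi=F$. Define the Moreau envelope
$$e_\psi(\xi)=\min_{x'\in\mathcal M}\Big\{\psi(x')+\frac\ell2\|x'-\xi\|^2\Big\}.\tag{4.3}$$
For a base point $x\in\mathcal M$ and $s\in T_x\mathcal M$, put $R(s)=\Pi(x+s)$ and $Q_\xi(s)=\psi(R(s))+\frac\ell2\|R(s)-\xi\|^2$.

**Lemma 4.1.** *There are $r_1\in(0,1)$, $r_0=r_1/16$ and $\ell\ge2/r_0$, depending only on $L$, such that the following hold for $\|\xi-x\|\le r_0$.*

*(a) On $\{\|s\|\le r_1\}$ the map $R$ is $2$-Lipschitz. For $\|z\|\le L$, the $s$-gradient of*
$$\ell^{-1}\big[f(R(s))+\langle z,AR(s)\rangle\big]+\tfrac12\|R(s)-\xi\|^2-\tfrac12\|s\|^2$$
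*is $\frac14$-Lipschitz in $s$ and $2$-Lipschitz in $\xi$. Hence $Q_\xi$ is $\frac{3\ell}4$-strongly convex on this ball.*

*(b) The minimizer $s(\xi)$ of $Q_\xi$ on this ball is $3$-Lipschitz in $\xi$. The point $p(\xi)=R(s(\xi))$ is the unique minimizer in (4.3), and $\nabla e_\psi(\xi)=\ell(\xi-p(\xi))$.*

*(c) For finite $\rho$, we have $\|\nabla e_\psi(\xi)-\nabla e_F(\xi)\|\le C\rho^{-1/2}$ and $\|\nabla e_\psi(x)\|\le C\|\operatorname{grad}\psi(x)\|$.*

*Proof.* (a) The map $DR(0)$ is an isometry and $\|D^2R\|\le L$. For small $r_1$, therefore, $\|DR\|\le2$ and the Hessian of $\frac12\|R(s)-\xi\|^2$ is within $\frac18$ of the identity. The bracket has a $C$-Lipschitz gradient with $C$ independent of $\ell$, so we take $\ell\ge8C$. Strong convexity follows from the maximum in (4.1).

(b) Let $x'$ minimize (4.3). Comparing its value with that of $x$ gives $\|x'-x\|\le4L^2/\ell+2\|\xi-x\|$, which is at most $r_1/4$ for large $\ell$. Then $\|P_{x'}-P_x\|\le\frac12$. Hence $P_{x'}(x+s-x')=0$ has a solution $s\in T_x\mathcal M$ with $\|s\|\le r_1/2$, and $R(s)=x'$. Uniqueness and the Lipschitz bound now follow from (a). The gradient formula is Danskin's theorem.

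(c) Apply strong convexity, together with (4.2) for the first bound and $\nabla Q_x(0)=\operatorname{grad}\psi(x)$ for the second. ∎

**Definition 4.1.** Let $r\le r_0$. A point $x\in\mathcal M$ is an *$(\epsilon,\gamma,r)$-second-order point* of $\psi$ if $\|\operatorname{grad}\psi(x)\|\le\epsilon$ and
$$\int\nabla^2e_\psi\,d\mu\succeq-\gamma I\tag{4.4}$$
for some absolutely continuous probability measure $\mu$ on $B(x,r)$.

By (4.2), such a point is a $\max\{\epsilon,2L/\rho\}$-KKT point. If $\nabla^2e_\psi$ is $L_2$-Lipschitz on the ball, then (4.4) gives the usual condition $\nabla^2e_\psi(x)\succeq-(\gamma+L_2r)I$. The exact form of (4.4) is necessary for local minimality.

**Proposition 4.1.** *If $x^*$ is a local minimizer of (1.1), then $\partial^2e_F(x^*)$ contains a positive semidefinite matrix.*

*Proof.* Convexity of $Q_{x^*}$ gives $p(x^*)=x^*$. For $\xi$ near $x^*$ we therefore have $e_F(\xi)\ge F(p(\xi))\ge F(x^*)=e_F(x^*)$.

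Let $e_\beta$ be the average of $e_F$ over balls of radius $\beta$. Minimizers $\xi_\beta$ of $e_\beta+\|\cdot-x^*\|^4$ on a small fixed ball tend to $x^*$ as $\beta\to0$. Thus $\nabla^2e_\beta(\xi_\beta)\succeq-o(1)I$. These matrices are bounded, and their cluster points lie in $\partial^2e_F(x^*)$. ∎

### 4.2 Second-order inexact augmented Lagrangian method

The outer loop is that of [1] with a prescribed penalty sequence. The multipliers stay in $B_L$ without a safeguard.

**Algorithm 1.** Choose $x^0\in\mathcal M$ and $\lambda^0=0$. For $k=0,1,\dots$:

1. Set $\rho_k=32^k$, $\epsilon_k=r_k=2^{-k-1}r_0$ and $\gamma_k=\delta_k=2^{-k-1}$.
2. Apply Algorithm 2 to $\psi_k=\psi_{\lambda^k,\rho_k}$ from $x^k$ with these parameters. Let $x^{k+1}$ be its output.
3. Set $y^{k+1}=\operatorname{prox}_{g/\rho_k}(Ax^{k+1}+\lambda^k/\rho_k)$ and $\lambda^{k+1}=\lambda^k+\rho_k(Ax^{k+1}-y^{k+1})$.

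Here $r_k$ denotes the radius used in iteration $k$. The symbols $r_0$ and $r_1$ on their own always denote the constants of Lemma 4.1.

### 4.3 Riemannian optimization subproblem

We shall take differences of approximate proximal points. The solver must therefore be both fast and Lipschitz in its input. Fix a base point $x$ and $r\le r_0$, and let $s_r(\xi)$ minimize $Q_\xi$ over $\mathcal B=\{s\in T_x\mathcal M:\|s\|\le4r\}$.

**Lemma 4.2.** *For $\nu\in(0,\frac12)$ there is a $7$-Lipschitz map $\tilde s:B(x,r)\to\mathcal B$ with $\|\tilde s-s_r\|\le\nu$. One evaluation costs at most $C(\sqrt\rho+\rho r^2)\log(1/\nu)$ oracle calls.*

*Proof.* Substitute $z=\sqrt{\ell\rho}\,w$ in (4.1), and put
$$\begin{gathered}a(s)=\sqrt{\rho/\ell}\,AR(s),\qquad K=Da(0),\qquad q(w)=\ell^{-1}g^*(\sqrt{\ell\rho}\,w)-\langle w,\lambda\rangle/\sqrt{\ell\rho},\\ b(s,w)=\ell^{-1}f(R(s))+\tfrac12\|R(s)-\xi\|^2-\tfrac12\|s\|^2+\langle w,a(s)-Ks\rangle.\end{gathered}$$
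The saddle point $\omega=(s_r(\xi),w)$ solves $0\in\omega+\mathcal T\omega+\mathcal N_\xi(\omega)$, where
$$\mathcal T(s,w)=(N_{\mathcal B}(s)+K^Tw,\ \partial q(w)-Ks),\qquad\mathcal N_\xi=(\nabla_sb,-\nabla_wb),$$
and $N_{\mathcal B}$ is the normal cone. The operator $\mathcal T$ is monotone.

On $\mathcal B\times\operatorname{dom}q$, the function $b+\frac18\|s\|^2$ is convex in $s$ by Lemma 4.1(a), and affine in $w$. Hence $\mathcal N_\xi+\frac14I$ is monotone there. Also, $\mathcal N_\xi$ is $2$-Lipschitz in $\xi$ and $\Lambda$-Lipschitz in $\omega$, with $\Lambda=1+Cr\sqrt\rho$.

Let $1/h=\max\{2L\sqrt\rho,16\Lambda^2\}$ and
$$V=\begin{pmatrix}I/h&-K^T\\-K&I/h\end{pmatrix},\qquad\text{so that}\quad\frac1{2h}I\preceq V\preceq\frac3{2h}I.$$
Starting from $(0,z(x)/\sqrt{\ell\rho})$, iterate
$$V(\omega-\omega^+)\in\omega^++\mathcal T\omega^++\mathcal N_\xi(\omega).$$
The unknown $w^+$ cancels in the first row. Thus $s^+$ is given by a projection onto $\mathcal B$, and then $w^+$ by one proximal map.

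Let $D$ and $D^+$ be the differences, before and after a step, of two runs with inputs $\xi$ and $\xi'$. Monotonicity gives
$$\langle D-D^+,D^+\rangle_V\ge\|D^+\|^2-\tfrac14\|D\|^2-\Lambda\|D\|\|D-D^+\|-2\|\xi-\xi'\|\|D^+\|.$$
Twice the left side equals $\|D\|_V^2-\|D^+\|_V^2-\|D-D^+\|_V^2$. Young's inequality gives
$$2\Lambda\|D\|\|D-D^+\|\le\|D-D^+\|_V^2+\tfrac18\|D\|^2,\qquad4\|\xi-\xi'\|\|D^+\|\le\|D^+\|^2+4\|\xi-\xi'\|^2.$$
With $E=\|D\|_V^2+\|D\|^2\le\frac2h\|D\|^2$, we obtain
$$E^+\le E-\tfrac38\|D\|^2+4\|\xi-\xi'\|^2\le(1-h/6)E+4\|\xi-\xi'\|^2.$$
For a common starting point, this yields $\|D\|^2\le48\|\xi-\xi'\|^2$ at every step. Comparing a run with the constant run at its saddle point shows that $Ch^{-1}\log(1/\nu)$ steps give accuracy $\nu$. Use the same number of steps for every $\xi$. ∎

Put $\tilde p=R\circ\tilde s$. For $y\in B_4$ and $\xi=x+ry/4$, define
$$\phi(y)=\frac{e_\psi(\xi)}{\ell r^2},\qquad G(y)=\frac{\xi-\tilde p(\xi)}{4r}.\tag{4.5}$$
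Both $\nabla\phi$ and $G$ are $1$-Lipschitz. If $\|s_r(x)\|<r$, then Lemma 4.1(b) gives $s_r=s$ on $B(x,r)$, and consequently $\|G-\nabla\phi\|\le\nu/r$.

For small $\kappa>0$ and $\delta'\in(0,1)$, set
$$\sigma=\frac1{\log(1/\kappa)},\qquad\theta(\kappa)=\kappa\sigma^2,\qquad N=\big\lceil\kappa^{-2}\sigma^{-4}\log(4n/\delta')\big\rceil.\tag{4.6}$$
The constant $c_*$, the accuracy $\nu$, the confidence $\delta'$ and the integer $m$ used below are fixed in Section 5.

**Algorithm 2 (subproblem solver).** Given $\psi$, $x$ and $(\epsilon,\gamma,r,\delta)$:

1. Form $\tilde s$ at the base point $x$. If $\|\tilde s(x)\|>\epsilon/(8\ell)$, replace $x$ by $\tilde p(x)$ and repeat this step.
2. For each $\gamma'\in\{\gamma,2\gamma,4\gamma,\dots\}\cap(0,1]$, run Algorithm 3 on $G$ with $\kappa=c_*\gamma'$. If one of the points $x'=\tilde p(x\pm ry_t/4)$ satisfies $\psi(x')\le\psi(x)-\ell r^2\theta(\kappa)/2$, replace $x$ by $x'$ and go to step 1.
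3. Return $\tilde p(x)$.

**Algorithm 3 (curvature test).** For $t=1,\dots,N$:

1. Make $\lceil C\log(2N/\delta')\rceil$ independent draws, as defined below. Let $M_t$ be the median of their norms.
2. Make one further draw $u$. Let $y_t$ be the projection of $\sigma u/M_t$ onto $B_1$.
3. Store $\hat y_t=\sqrt{\alpha_t}\,y_t$, where $\alpha_t$ is uniform on $[0,1]$.

A *draw* in round $t$ starts from $u=u_0\sim N(0,I)$. If $t>1$, it then performs $N^2$ updates
$$u\leftarrow u-a_t\|u\|\,\frac{G(\zeta+\tau u/\|u\|)-G(\zeta)}\tau,\qquad a_t=\frac{\kappa(t-1)}{2N^2}.\tag{4.7}$$
Each update uses fresh uniform choices of $j\in\{1,\dots,t-1\}$, $\zeta\in B(\hat y_j,\kappa)$ and $\tau\in\{\kappa2^{-i}:m<i\le2m\}$.

## 5 Convergence analysis

We first analyze Algorithm 3 on its own. Through Proposition 5.1, all constants are absolute and $\kappa$ is below a small absolute constant. The maps $\nabla\phi$ and $G$ are arbitrary $1$-Lipschitz maps on $B_4$ such that
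$$\|G-\nabla\phi\|\le\kappa^2/(nN).\tag{5.1}$$

Multiply the nonaffine part of $\phi$ at $0$ by a radial cutoff. This extends $\phi|_{B_2}$ to a function on $\mathbb R^n$ with a $C$-Lipschitz gradient. Let $\bar\phi$ be the average of this extension over balls of radius $\kappa$, and let $H=\nabla^2\bar\phi$. Then $\|H\|\le C$, and $H$ is $Cn/\kappa$-Lipschitz by (3.1). For $y\in B_1$,
$$H(y)=\operatorname{avg}_{B(y,\kappa)}\nabla^2\phi,\qquad\|H(y)\|\le1,\qquad|\bar\phi(y)-\phi(y)|\le\kappa^2/2.\tag{5.2}$$

The first lemma shows that a difference quotient at a random scale is nearly linear in the direction.

**Lemma 5.1.** *For each $\chi>0$ there is $m$, depending only on $n$ and $\chi$, with the following property. Let $y\in B_1$, let $\zeta$ be uniform on $B(y,\kappa)$, and let $\tau$ be as in (4.7). There is a matrix $J=J(y,\zeta,\tau)$ with $\|J\|\le4$ such that, for every fixed unit vector $u$,*
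$$\big\|\mathbb EJ-\operatorname{avg}_{B(y,\kappa)}DG\big\|\le\chi,\qquad\mathbb E\Big\|\frac{G(\zeta+\tau u)-G(\zeta)}\tau-Ju\Big\|\le\chi.$$

*Proof.* Multiply $G-G(y)$ by the radial function that equals $1$ on $B(y,2\kappa)$ and decreases linearly to $0$ at radius $3\kappa$. The product $\hat G$ is $4$-Lipschitz on $\mathbb R^n$. Let $J$ be the Jacobian at $\zeta$ of the convolution of $\hat G$ with $N(0,\tau^2I)$.

The first bound holds for large $m$. Indeed, the Gaussian smoothings of the uniform density on a ball converge to that density in $L^1$ as $\tau/\kappa\to0$.

The error in the second bound is obtained from $\hat G$ by a Fourier multiplier, which satisfies
$$\Big|\frac{\exp(\mathrm i\tau\langle\omega,u\rangle)-1}\tau-\mathrm i\langle\omega,u\rangle\exp(-\tau^2\|\omega\|^2/2)\Big|\le3\|\omega\|\min\Big\{\tau\|\omega\|,\frac1{\tau\|\omega\|}\Big\}.$$
Over dyadic $\tau$, the squares of the right side sum to at most $C\|\omega\|^2$. By Plancherel's theorem, the squared $L^2$ errors sum to at most
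$$C\int\|D\hat G\|_F^2\le Cn3^n\operatorname{vol}B_\kappa.$$
The mean square error is therefore at most $Cn3^n/m$. ∎

Now fix a round $t$ and condition on the earlier rounds. Put
$$S_t=\sum_{j<t}H(\hat y_j),\qquad B=\exp(-\kappa S_t/2),\qquad\Sigma_t=B^2/\|B\|_F^2.$$

**Lemma 5.2.** *Let $\chi'>0$, and let $m$ be large enough in terms of $n,\kappa,N,\chi'$. For a draw $u$ there is a random matrix $W$, independent of $u_0$, such that*
$$\mathbb E\|u-Wu_0\|\le\chi'\|B\|_F,\qquad\mathbb E\|W-B\|_F^2\le C\kappa^2\|B\|_F^2.$$

*Proof.* For $t=1$ take $W=I$. Otherwise put $k=N^2$ and $\bar a=\kappa/(2N)\ge a_t$. Let
$$W=(I-a_tJ_k)\cdots(I-a_tJ_1),$$
where $J_i$ is the matrix of Lemma 5.1 for the $i$-th update. The $J_i$ are independent of each other and of $u_0$.

The vector entering an update is independent of that update's random choices, and an update at most doubles its norm. Summing the errors gives $\mathbb E\|u-Wu_0\|\le\chi k5^k\sqrt n$. Since $\|B\|_F\ge\exp(-N)$, the first claim holds for small $\chi$. We also take $\chi\le\bar a$.

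Let $X=\exp(-a_tS_t/(t-1))$, so that $X^k=B$, and write $I-a_tJ_i=X+Y_i$. By Lemma 5.1, (3.1) and (5.1), we have $\|\mathbb EJ_i-S_t/(t-1)\|\le3\bar a$. Hence
$$\|Y_i\|\le C\bar a,\qquad\|\mathbb EY_i\|\le C\bar a^2.$$

Expand $W=\sum_{I\subset\{1,\dots,k\}}W_I$, where $W_I$ has the factor $Y_i$ in the positions $i\in I$ and $X$ elsewhere. Apply Hölder's inequality for Schatten norms, with exponent $2(k-|I|)$ on each factor $X$. This gives
$$\|W_I\|_F\le\|X^{k-|I|}\|_F\prod_{i\in I}\|Y_i\|\le\|B\|_F\prod_{i\in I}2\|Y_i\|,$$
where we used $\|X^{-1}\|\le2$. The bound also holds when $|I|=k$, and for arbitrary matrices in place of the $Y_i$.

In $\mathbb E\langle W_I,W_{I'}\rangle$, each $Y_i$ with $i\in I\triangle I'$ occurs once and may be replaced by its mean. Each index in $I\cup I'$ therefore contributes a factor of at most $C\bar a^2$. Since $W_\emptyset=B$,
$$\mathbb E\|W-B\|_F^2\le\big((1+3C\bar a^2)^k-1\big)\|B\|_F^2.$$
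Finally, $k\bar a^2=\kappa^2/4$. ∎

**Proposition 5.1.** *Let $m$ be large enough in terms of $n,\kappa,N$. Algorithm 3 evaluates $G$ at most $CN^3\log(2N/\delta')$ times. With probability at least $1-\delta'$, one of the following holds:*

*(i) $\min\{\phi(y_t),\phi(-y_t)\}\le\phi(0)-\theta(\kappa)$ for some $t$;*

*(ii) $\frac1N\sum_tH(\hat y_t)\succeq-C\kappa I$.*

*Proof.* The count is immediate. We divide the rest into three steps.

*Step 1: the scale.* Let $b=Bu_0/\|B\|_F\sim N(0,\Sigma_t)$. Since $\operatorname{tr}\Sigma_t=1$, the Laplace transform of $\|b\|^2$ gives
$$\mathbb E\exp(\|b\|^2/4)\le\sqrt2,\qquad\mathbb P(\|b\|\le\eta)\le2\eta\quad(\eta>0).$$
Lemma 5.2 with $\chi'\le\kappa$ gives $\mathbb E\|u/\|B\|_F-b\|\le C\kappa$. Thus a draw satisfies $\|u\|/\|B\|_F\in[1/100,100]$ with probability at least $3/4$. By Hoeffding's inequality, with probability at least $1-\delta'/2$, every round satisfies
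$$\sigma_t:=\sigma\|B\|_F/M_t\in[\sigma/100,100\sigma].\tag{5.3}$$

*Step 2: one round.* Condition also on $M_t$, and suppose that (5.3) holds. Define
$$d(y)=\bar\phi(y)+\bar\phi(-y)-2\bar\phi(0),\qquad Z(y)=\langle\Sigma_t,H(\sqrt{\alpha_t}\,y)\rangle-d(y)/\sigma_t^2.$$
We claim that $|\mathbb EZ(y_t)|\le C\kappa$.

Put $U=W/\|B\|_F$ and $y'=\sigma_tUu_0$. Given $W$, the vector $y'$ is exactly Gaussian. Lemmas 3.1 and 5.2 yield
$$|\mathbb EZ(y')|=\big|\mathbb E\langle\Sigma_t-UU^T,H(\sqrt{\alpha_t}\,y')\rangle\big|\le C\,\mathbb E\|\Sigma_t-UU^T\|_*\le C\kappa,$$
where $\|\cdot\|_*$ is the nuclear norm.

Let $y''$ be the projection of $y'$ onto $B_1$, and put $T=1/\sigma_t\ge1$. Both $|Z(y')|$ and $|Z(y'')|$ are at most $C(1+\|Uu_0\|^2)$, and $y'=y''$ unless $\|Uu_0\|>T$. Moreover,
$$\|Uu_0\|^2\mathbf 1_{\{\|Uu_0\|>T\}}\le4\|Uu_0-b\|^2+4\|b\|^2\mathbf 1_{\{\|b\|>T/2\}}.$$
Since $T\ge\log(1/\kappa)/100$, we get
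$$\mathbb E|Z(y')-Z(y'')|\le C\kappa^2+C\exp(-T^2/32)\le C\kappa.$$

Finally, $\mathbb E\|y_t-y''\|\le\sigma_t\chi'$, and $Z$ is Lipschitz on $B_1$ with a constant depending only on $n$ and $\kappa$. A sufficiently small $\chi'$ proves the claim.

*Step 3: summation.* Let $Z_t=Z(y_t)$ if (5.3) holds in round $t$, and $Z_t=0$ otherwise. Then $|Z_t|\le C\sigma^{-2}$. By Step 2, (4.6) and Azuma's inequality, $\frac1N\sum_tZ_t\ge-C\kappa$ with probability at least $1-\delta'/2$.

Suppose that this event occurs, that (5.3) holds in all rounds, and that (i) fails. By (5.2),
$$d(y_t)\ge-2\kappa\sigma^2-2\kappa^2\ge-C\kappa\sigma_t^2\qquad\text{for all }t.$$
Therefore $\frac1N\sum_t\langle\Sigma_t,H(\hat y_t)\rangle\ge-C\kappa$, and Lemma 3.2 gives (ii). ∎

We return to problem (1.1), and constants may again depend on $L$. Let $\Delta\ge\max_{\mathcal M}F-\min_{\mathcal M}F+2L^2$. The notation $\tilde O$ hides such constants and a fixed power of $\log(n\rho\Delta/(\epsilon\gamma\delta))$.

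**Theorem 5.1.** *Suppose that Assumption 4.1 holds. Let $0<\epsilon\le r\le r_0$, $\gamma,\delta\in(0,1)$, $1\le\rho<\infty$ and $\|\lambda\|\le L$. From any starting point, Algorithm 2 stops after*
$$\tilde O\Big(\Delta\,(\sqrt\rho+\rho r^2)\,\big(\epsilon^{-2}+r^{-2}\gamma^{-7}\big)\Big)$$
*oracle calls. Its output $x^+$ satisfies $\|\operatorname{grad}\psi(x^+)\|\le\epsilon$. With probability at least $1-\delta$, it is an $(\epsilon,\gamma,r)$-second-order point of $\psi$.*

*On the same event, for every $\gamma'$ used in step 2, condition (4.4) holds with $\gamma'$ for a mixture of uniform distributions on balls of radius $c_*\gamma'r/4$.*

*Proof.* Choose $c_*$ so small that Proposition 5.1 applies and $16\ell Cc_*\le1$, where $C$ is the constant in (ii). Put $\kappa=c_*\gamma$.

Each move in step 2 lowers $\psi$ by at least $\ell r^2\theta(\kappa)/2$. Provided step 1 does not increase $\psi$, the number of calls to Algorithm 3 is at most
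$$n_0=\Big(1+\frac{2\Delta}{\ell r^2\theta(\kappa)}\Big)\log_2\frac2\gamma.$$
Set $\delta'=\delta/n_0$. Let $N$ be the largest value of (4.6) used in step 2, and set
$$\nu=c\min\{\epsilon^2/\rho,\ r^2\theta(\kappa),\ r\kappa^2/(nN)\}.$$

Strong convexity gives
$$\psi(\tilde p(x))\le\psi(x)-\tfrac{3\ell}8\|s_r(x)\|^2+C\nu.\tag{5.4}$$
Each move in step 1 thus lowers $\psi$ by at least $c\epsilon^2$. There are $O(\Delta\epsilon^{-2})$ such moves and $\tilde O(\Delta r^{-2}\gamma^{-1})$ tests. Each test evaluates $\tilde s$ at most $\tilde O(\gamma^{-6})$ times. Lemma 4.2 gives the stated cost.

Whenever step 2 is reached, $\|s_r(x)\|\le\epsilon/(4\ell)<r$. Hence $s_r=s$ on $B(x,r)$, and (5.1) holds. Optimality of $p=p(x)$ gives $\|\operatorname{grad}\psi(p)\|\le\ell\|x-p\|\le\epsilon/2$. At termination, therefore,
$$\|\operatorname{grad}\psi(x^+)\|\le\epsilon/2+C\rho\nu\le\epsilon.$$

With probability at least $1-\delta$, every test satisfies (i) or (ii). If (i) holds, then for the corresponding point $\xi=x\pm ry_t/4$,
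$$\psi(\tilde p(\xi))\le e_\psi(\xi)+C\nu\le\psi(x)-\ell r^2\theta(c_*\gamma')+C\nu,$$
and the algorithm moves. So all tests in the final pass satisfy (ii).

Since $\nabla^2e_\psi=16\ell\,\nabla^2\phi$, condition (ii) is (4.4) with $\gamma'$ for the uniform mixture of the balls $B(x+r\hat y_t/4,\,c_*\gamma'r/4)$. These balls lie in $B(x^+,r)$, because $\|x^+-x\|\le r/4$. ∎

Taking $\rho=1/\epsilon$, with $r=\epsilon$ or $r=\sqrt\epsilon$, gives the two bounds stated in the introduction.

The estimate can also be transferred to the envelope of $F$ itself. By Lemma 4.1(c) and (3.1), the measure associated with $\gamma'$ satisfies
$$\Big\|\int(\nabla^2e_\psi-\nabla^2e_F)\,d\mu\Big\|\le\frac{Cn}{\gamma'r\sqrt\rho}.\tag{5.5}$$
With $r=\epsilon$ and $\sqrt\rho=Cn/(\gamma^2\epsilon)$, we obtain $\|\nabla e_F(x^+)\|\le C\epsilon$ and $\int\nabla^2e_F\,d\mu\succeq-2\gamma I$. The cost of this variant is polynomial in $n$, $1/\epsilon$ and $1/\gamma$.

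**Remark 5.1.** The steps $\tau$ are extremely short, so Theorem 5.1 bounds oracle calls and not bit operations. The differences can be avoided when $\nabla f$ and the proximal maps are directionally differentiable, as in Examples 1.1 and 1.2. Forward differentiation of the iteration in Lemma 4.2 then returns $DG(\zeta)u$ for almost every $\zeta$. The proofs apply with $J=DG(\zeta)$ and $\chi=0$.

**Theorem 5.2.** *Suppose that Assumption 4.1 holds. The sequence $\{x^k\}$ of Algorithm 1 has a cluster point, and every cluster point is a KKT point of (1.1). Almost surely, $\partial^2e_F(x^*)$ contains a positive semidefinite matrix for every cluster point $x^*$.*

*Proof.* The manifold is compact and $\|\lambda^k\|\le L$. By Theorem 5.1 and (4.2),
$$\lambda^{k+1}\in\partial g(y^{k+1}),\quad\|Ax^{k+1}-y^{k+1}\|\le\frac{2L}{\rho_k},\quad\big\|P_{x^{k+1}}(\nabla f(x^{k+1})+A^T\lambda^{k+1})\big\|\le\epsilon_k.$$
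Passing to the limit along a subsequence proves the first assertion.

By the Borel–Cantelli lemma, almost surely the event in Theorem 5.1 occurs for all large $k$. Let $\mu_k$ be the measure associated with $\gamma_k$. Since $\gamma_kr_k\sqrt{\rho_k}\to\infty$, estimate (5.5) gives $\int\nabla^2e_F\,d\mu_k\succeq-o(1)I$. These matrices are bounded. Along a subsequence with $x^{k+1}\to x^*$, the supports shrink to $x^*$. Every cluster point of the matrices along that subsequence therefore lies in $\partial^2e_F(x^*)$. ∎

In particular, the method avoids every point near which $e_F$ is $C^2$ and at which $\nabla^2e_F$ has a negative eigenvalue. These are the saddles considered in [12]. The next theorem requires no such smoothness.

**Theorem 5.3.** *Suppose that Assumption 4.1 holds, and increase $L$ by $1$. For Lebesgue almost every $v\in B_1$, Algorithm 1 applied to $F_v=F-\langle v,\cdot\rangle$ converges almost surely to a point $x^*$ with the following property. There is $\eta>0$ such that*
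$$F_v(x)\ge F_v(x^*)+\eta\|x-x^*\|^2\qquad\text{for all }x\in\mathcal M\text{ near }x^*.$$

*Proof.* Write $e=e_{F_v}$. Completing the square gives
$$e(\xi)=e_F(\xi+v/\ell)-\langle v,\xi\rangle-\|v\|^2/(2\ell).$$
The map $\nabla e_F$ is locally Lipschitz within distance $r_0$ of $\mathcal M$, and $\|v\|/\ell\le r_0/2$. By Rademacher's theorem and the area formula, the points where this map is nondifferentiable or has a singular derivative have an image of measure zero. Take $v$ outside that image. Then $\nabla e$ has an invertible derivative at each of its zeros on $\mathcal M$.

Work on the almost sure event from the proof of Theorem 5.2, and let $x^{k+1}\to x^*$ along a subsequence. Lemma 4.1(c) gives $\|\nabla e(x^{k+1})\|=O(r_k)$. Thus $\nabla e(x^*)=0$, the matrix $H^*=\nabla^2e(x^*)$ is invertible, and $\|x^{k+1}-x^*\|=O(r_k)$ along the subsequence. It follows that
$$\sup_{\xi\in B(x^{k+1},r_k)}\|\nabla e(\xi)-H^*(\xi-x^*)\|=o(r_k).$$

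Fix $\gamma'=2^{-j}$, and let $\mu_k'$ be the associated measure in Theorem 5.1. Its balls have radius $c_*\gamma'r_k/4$. By (3.1) and (5.5), we have $\int\nabla^2e_{\psi_k}\,d\mu'_k\to H^*$. Hence $H^*\succeq-2^{-j}I$ for every $j$, and invertibility gives $H^*\succ0$. Since $F_v\ge e$ on $\mathcal M$, with equality at $x^*$, quadratic growth follows.

It remains to prove that the whole sequence converges. Every move in outer iteration $k$ has length at most $8r_k$. By (4.2) and (5.4), all points accepted in that iteration satisfy $F_v\le F_v(x^k)+C/\rho_k$, and these errors are summable.

Take any sufficiently small annulus around $x^*$. On it, $F_v$ exceeds $F_v(x^*)$ by a positive amount. After a late iterate close enough to $x^*$, the method can neither enter this annulus nor step across it. Therefore $x^k\to x^*$. ∎

Finally, (4.4) cannot be replaced by the absence of descent in all directions. The proof is a standard hidden-cap argument.

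**Proposition 5.2.** *Let $\mathcal M$ be the unit sphere in $\mathbb R^n$, with $n\ge3$, and let $g=0$ and $0<r\le1$. For every randomized algorithm making $T$ oracle calls, there is an $f$ satisfying Assumption 4.1 with an absolute constant $L$ such that the output $x$ satisfies*
$$f(x')>f(x)-r^2/5\qquad\text{for all }x'\in\mathcal M\cap B(x,r)\tag{5.6}$$
*with probability at most $(T+1)\exp(-(n-1)/8)$.*

*Proof.* Write $x=(s,x_n)$. Fix a smooth $b:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and has $b(1)=1$. For a unit vector $w\in\mathbb R^{n-1}$, put
$$f_w(x)=\|s\|^2\big(1-2b(\langle s,w\rangle/\|s\|)\big),$$
with value $0$ at $s=0$. By homogeneity, $\nabla f_w$ is Lipschitz with an absolute constant. Outside the cone $\mathcal C_w=\{\langle s,w\rangle>\|s\|/2\}$, the value and gradient of $f_w$ agree with those of $\|s\|^2$.

Let $x\in\mathcal M\setminus\mathcal C_w$ be at angle $\vartheta$ from the nearest pole. If $\vartheta\ge r/2$, move toward that pole by the angle $r/2$. Otherwise move to the point at angle $r/2$ from the pole in direction $w$. In both cases $f_w$ falls by at least $\sin^2(r/2)\ge r^2/5$. So (5.6) forces $x\in\mathcal C_w$.

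Run the algorithm on $\|s\|^2$, and choose $w$ uniformly and independently. Each query, and the output, lies in $\mathcal C_w$ with probability at most $\exp(-(n-1)/8)$. If none does, the run on $f_w$ is identical and fails. Averaging over $w$ completes the proof. ∎

## 6 Applications

For sparse principal component analysis and compressed modes, Definition 4.1 has an explicit meaning at finite accuracy. Write $\mathcal L(x,z)=f(x)+\langle z,Ax\rangle$.

**Proposition 6.1.** *In addition to Assumption 4.1, let $g=\alpha\|\cdot\|_1$ with $\alpha>0$, let $\nabla^2f$ be bounded by $L$ and $L$-Lipschitz, and let $\|D^3\Pi\|\le L$. Suppose that $x$ is an $(\epsilon,\gamma,\epsilon)$-second-order point of $\psi_{0,1/\epsilon}$. Then there are $v$ and $u$ with $\|v\|,\|u\|_\infty\le C\epsilon$ such that $x$ is a strict local minimizer on $\mathcal M$ of*
$$x'\mapsto f(x')-\langle v,x'\rangle+\alpha\|Ax'+u\|_1+(\gamma+C\epsilon)\|x'-x\|^2.\tag{6.1}$$

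*Proof.* For $\xi\in B(x,\epsilon)$, put $p=p(\xi)$ and $z_\xi=z(p)$. Lemma 4.1 gives $\|p-x\|\le C\epsilon$, and optimality of $p$ gives $\|\operatorname{grad}_x\mathcal L(x,z_\xi)\|\le C\epsilon$.

Let $I=\{i:|(Ax)_i|\le C_1\epsilon\}$. For large $C_1$ and $i\notin I$, the coordinate $z(\cdot)_i$ equals $\alpha\operatorname{sign}(Ax)_i$ near every such $p$.

Take a unit vector $d\in T_x\mathcal M$ with $(Ad)_I=0$, and put $x(t)=\Pi(p+td)$. For small $|t|$,
$$e_\psi(\xi+td)\le\psi(p)+\mathcal L(x(t),z_\xi)-\mathcal L(p,z_\xi)+\frac{\|(A(x(t)-p))_I\|^2}{2\epsilon}+\frac\ell2\|x(t)-\xi-td\|^2,$$
with equality at $t=0$. Compare second derivatives at $t=0$, using $\|P_pd-d\|\le C\epsilon$ and $\|p-\xi\|\le C\epsilon$. For almost every $\xi$, this gives
$$\nabla^2e_\psi(\xi)[d,d]\le\operatorname{Hess}_x\mathcal L(x,z_\xi)[d,d]+C\epsilon.$$

Let $\bar z$ be $\int z_\xi\,d\mu$ with its coordinates in $I$ multiplied by $1-\epsilon$. The function $\mathcal L$ is affine in $z$. Hence $v:=\operatorname{grad}_x\mathcal L(x,\bar z)$ has norm at most $C\epsilon$, and
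$$\operatorname{Hess}_x\mathcal L(x,\bar z)[d,d]\ge-\gamma-C\epsilon$$
for all such $d$.

Put $u_I=-(Ax)_I$, and $u_i=0$ for $i\notin I$. Then
$$\alpha\|Ax'+u\|_1\ge\langle\bar z,Ax'+u\rangle+\epsilon\alpha\|(A(x'-x))_I\|_1,$$
with equality at $x'=x$. For any fixed $K$, the last term dominates $K\|(A(x'-x))_I\|^2$ near $x$. So (6.1) has a smooth local minorant that touches it at $x$ and has zero Riemannian gradient there. By Finsler's lemma, the Riemannian Hessian of this minorant is positive definite for large $K$. ∎

On the Stiefel manifold $\|x'\|$ is constant, so the quadratic term in (6.1) is affine. In Examples 1.1 and 1.2, the output is therefore a strict local minimizer after a small linear perturbation and a small shift inside the $\ell_1$ norm. This holds even when the sparsity and orthogonality constraints are linearly dependent.

## 7 Conclusions

Under the assumptions used in [1] for first-order convergence, an augmented Lagrangian method reaches second-order points with a number of first-order calls that is polynomial in the accuracies. For a fixed $L$ and $\Delta$, this number is polylogarithmic in the dimension. The main step is to learn the covariance of a Gaussian trial step, which takes the place of Hessian continuity. The results are theoretical, and we report no experiments. We do not know whether the exponent $7$ can be lowered, or whether the dimension dependence persists with gradients of moderate precision.

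## References

[1] K.-K. Deng and Z. Peng. An inexact augmented Lagrangian method for nonsmooth optimization on Riemannian manifold. arXiv:1911.09900, 2019.

[2] Y. Zhou, C. Bao, C. Ding, and J. Zhu. A semismooth Newton based augmented Lagrangian method for nonsmooth optimization on matrix manifolds. *Math. Program.*, 2023.

[3] K. Deng, J. Hu, J. Wu, and Z. Wen. Oracle complexities of augmented Lagrangian methods for nonsmooth manifold optimization. arXiv:2404.05121, 2024.

[4] M. Xu, B. Jiang, Y.-F. Liu, and A. M.-C. So. On the oracle complexity of a Riemannian inexact augmented Lagrangian method for Riemannian nonsmooth composite problems. arXiv:2410.00482, 2024.

[5] W. Si, Z. Deng, and W. Huang. A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301, 2026.

[6] T. Lin, C. Jin, and M. I. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.

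[7] L. Li, K. Deng, J. Hu, and C. Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934, 2026.

[8] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[9] C. Criscitiello and N. Boumal. Efficiently escaping saddle points on manifolds. *NeurIPS*, 2019.

[10] C. He, Z. Lu, and T. K. Pong. A Newton-CG based augmented Lagrangian method for finding a second-order stationary point of nonconvex equality constrained optimization with complexity guarantees. *SIAM J. Optim.*, 2023.

[11] D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.*, 2022.

[12] D. Davis, M. Díaz, and D. Drusvyatskiy. Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. arXiv:2106.09815, 2021.

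[13] C. Jin, L. T. Liu, R. Ge, and M. I. Jordan. On the local minima of the empirical risk. *NeurIPS*, 2018.

[14] J.-B. Hiriart-Urruty, J.-J. Strodiot, and V. H. Nguyen. Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. *Appl. Math. Optim.*, 1984.

[15] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.

[16] B. Gebken. Using second-order information in gradient sampling methods for nonsmooth optimization. Preprint, 2022.

[17] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

[18] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[19] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM*, 2016.

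[20] Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. *COLT*, 2019.

[21] Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. *NeurIPS*, 2018.

[22] J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 1985.

[23] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.

[24] L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.*, 2013.

[25] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 1959.
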